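# Testing Unions of Two Convex Bodies Takes Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact set $S\subseteq\mathbb R^n$ is given by a membership oracle and a uniform random oracle. We ask whether $S$ is a union of two convex bodies, or differs from every such union by volume more than $\epsilon\operatorname{vol}(S)$. We prove that for a small absolute constant $\epsilon>0$ this takes $2^{\Omega(n)}$ oracle calls, even for adaptive algorithms with two-sided error. For each fixed $k\ge2$ the bound persists, with constants depending on $k$, when only sets far from all unions of $k$ convex sets must be rejected. We also show that $(kn/\epsilon)^{O(n)}$ calls suffice. Under the Gaussian measure our construction gives a lower bound of $2^{\Omega(\sqrt n)}$. Both lower bounds are optimal up to a factor $O(\log n)$ in the exponent.

## 1 Introduction

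A union of a few convex bodies is almost as tractable as a single one: given oracles for the pieces, one can optimize over it, sample from it and estimate its volume. Suppose that we have oracles only for the whole set. Can we tell whether it has this structure?

Rademacher and Vempala [1] posed this question for one piece, in the framework of property testing [2]. Their set $S$ comes with a membership oracle and a source of uniform random points, and distance is the volume of the symmetric difference relative to $\operatorname{vol}(S)$. They gave a tester that makes $(n/\epsilon)^{O(n)}$ calls, and showed that the test based on random lines needs exponentially many. Their example, the cross-polytope with peaks, is itself a union of two convex bodies: the polytopes cut out by the even and by the odd facets.

Blais and Bommireddi [3] extended this lower bound to constant $\epsilon$ and to the convex hull test. Under the Gaussian measure, convexity testing from samples alone requires $2^{\Omega(\sqrt n)}$ of them [4]. With queries, Chen et al. [5] proved polynomial lower bounds for one-sided and for non-adaptive testers, and a bound of $2^{\Omega(n^{1/4})}$ for non-adaptive tolerant testers. Each of these superpolynomial bounds restricts the algorithm. The bound of Goyal and Rademacher [6] does not, but it concerns learning.

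We show that with two pieces, *every* algorithm is exponential. For a small constant $\epsilon>0$, testing whether $S$ is a union of two convex bodies takes $2^{\Omega(n)}$ oracle calls. Relaxing the number of pieces does not help: for each fixed $k$ there is an $\epsilon>0$ for which it is equally hard to distinguish two pieces from being $\epsilon$-far from $k$ pieces. We also give an upper bound of $n^{O(n)}$ calls for fixed $k$ and $\epsilon$. Under the Gaussian measure the same construction gives $2^{\Omega(\sqrt n)}$, against the upper bound $n^{O(\sqrt n)}$ that follows from learning [7]. Our values of $\epsilon$ are independent of $n$ but very small, and the lower bounds say nothing about a single piece.

The proof encodes a graph in the boundary of a ball. The link between coloring and convex covers is classical [8, 9]: two points of $S$ cannot lie in the same piece if the segment between them leaves $S$. We place a peak at each vertex and a notch at each edge. The difficulty is that the peaks and notches must carry a constant fraction of the volume. This calls for a graph on the sphere whose edges are very short and whose vertices have few others nearby. To hide its odd cycles, we also need girth $\Omega(n)$.

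We build such a graph from a homology cover of an expander. Arzhantseva, Guentner and Špakula [10] used homology covers to embed graphs of large girth coarsely in Hilbert space (see also [11]). The cover's own girth is only logarithmic in the dimension. We show that it has few closed walks up to *linear* length, so that Erdős's deletion method [12] applies to its distance-two graph. Randomly rotated copies then fill a constant fraction of the ball, as in Nazarov's construction [13]. Finally, as in the bipartiteness lower bound of Goldreich and Ron [14], an algorithm learns nothing until it finds a cycle. Our algorithm knows the host graph and may query it anywhere, so this step is a problem of routing under percolation, of the kind studied in [15].

## 2 Preliminaries

A convex body is a compact convex set with nonempty interior. We write $\triangle$ for symmetric difference and $\gamma_n$ for the standard Gaussian measure. The input $S$ is compact and has positive volume. The *membership oracle* says whether a given point is in $S$, and the *random oracle* returns an independent uniform point of $S$. We count oracle calls and do not limit computation.

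**Definition 1.** *$S$ is $(k,\epsilon)$-convex if $\operatorname{vol}(S\triangle U)\le\epsilon\operatorname{vol}(S)$ for some union $U$ of $k$ convex sets.*

We use three standard facts. First, if $\mu$ is $\gamma_n$ or the uniform measure on a ball, then log-concavity gives, for convex sets $P,Q$,
$$\mu\big(\tfrac12(P+Q)\big)\ge\min\{\mu(P),\mu(Q)\}.\tag{1}$$
Second, if $\theta$ is uniform on the unit sphere of $\mathbb R^d$, $e$ is a unit vector and $\tau\ge0$, then
$$\mathbb P(\langle\theta,e\rangle\ge\tau)\le \exp(-d\tau^2/2).\tag{2}$$
Third, the projection to $\mathbb R^j$ of a uniform point on the sphere of radius $\rho$ in $\mathbb R^n$ has density
$$c_{n,j}\,\rho^{-j}\big(1-|y|^2/\rho^2\big)^{(n-j-2)/2},\tag{3}$$
where $c_{n,j}\sim(n/2\pi)^{j/2}$ for fixed $j$.

We also need two known results. The first combines Lemmas 4 and 5 of [1], which are due to Groemer and to Bárány and Buchta. The second follows from the bipartite Ramanujan graphs of [16] and the prime number theorem for arithmetic progressions.

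**Lemma 2.** *There is a constant $c_0$ such that the convex hull of $\lceil(c_0n/\delta)^n\rceil$ independent uniform points of a convex body in $\mathbb R^n$ misses, in expectation, at most a $\delta$ fraction of its volume.*

**Lemma 3.** *Let $\Delta-1$ be a prime congruent to $1$ modulo $4$. There is an increasing sequence of integers $m$, with consecutive ratios tending to $1$, for each of which there is a connected bipartite $\Delta$-regular graph on $m$ vertices with girth at least $\log_\Delta m$ and second largest eigenvalue at most $2\sqrt\Delta$.*

## 3 An Algorithm for Unions of Convex Sets

We first extend the convex hull test of [1] to $k$ pieces. Let $n\ge2$, $0<\epsilon\le1$, $\delta=\epsilon/(200k)$ and $R=4n(n+1)$. For a simplex $\sigma$, let $\sigma^+$ be the set of points whose barycentric coordinates are all at least $-R$. Then $\operatorname{vol}\sigma^+=W\operatorname{vol}\sigma$, where $W=(1+(n+1)R)^n$.

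> **Algorithm for $k$ pieces**
>
> INPUT: Membership and random oracles for $S\subseteq\mathbb R^n$.
>
> 1. Draw a set $P$ of $m_1$ points from $S$. Let $P_0$ consist of the first $m_0$.
> 2. For each full-dimensional simplex $\sigma$ with vertices in $P_0$, query $m_2$ uniform points of $\sigma^+$. Call the convex hull $C$ of a subset of $P$ *admissible* if $\sigma\subseteq C\subseteq\sigma^+$ for some such $\sigma$, and $C$ contains no queried point outside $S$.
> 3. Draw $m_2$ new points from $S$. Output "YES" if a union of at most $k$ admissible sets contains at least a $1-\epsilon/4$ fraction of them, and "NO" otherwise.

**Theorem 4.** *For suitable $m_0,m_1,m_2$, the algorithm makes $(kn/\epsilon)^{O(n)}$ oracle calls. With probability at least $3/4$, it outputs "YES" if $S$ is a union of $k$ convex sets and "NO" if $S$ is not $(k,\epsilon)$-convex.*

*Proof.* For a large constant $C_0$, take $m_0=C_0kn/\delta$, $m_1=m_0\lceil(c_0n/\delta)^n\rceil$ and $m_2=C_0km_1W/\delta^2$, rounded up. There are at most $m_0^{n+1}$ simplices, which gives the bound on the number of calls.

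Suppose $\sigma\subseteq C\subseteq\sigma^+$ and $\operatorname{vol}(C\setminus S)>\delta\operatorname{vol}C$. Then each query in $\sigma^+$ hits $C\setminus S$ with probability at least $\delta/W$. By a union bound over the $2^{m_1}$ hulls, with probability at least $0.99$ every admissible $C$ has $\operatorname{vol}(C\setminus S)\le\delta\operatorname{vol}C\le2\delta\operatorname{vol}S$. By Hoeffding's inequality, with probability at least $0.99$, step 3 estimates to within $\epsilon/8$ the fraction of $S$ covered by each of the $2^{km_1}$ possible unions. In that case "YES" implies that $S$ is within $(3\epsilon/8+2k\delta)\operatorname{vol}S\le\epsilon\operatorname{vol}S$ of a union of $k$ convex sets.

For the other direction, we claim that $n+1$ uniform points of a convex body $K$ span a simplex with $K\subseteq\sigma^+$ with probability at least $1/2$. Fix $n$ of the points, and let $\ell$ be an affine function vanishing on them with $\max_K|\ell|=1$. For the remaining point $x$, the density of $\ell(x)$ is at most $n$, because $K$ contains the cones over any section. So $|\ell(x)|\ge1/R$ except with probability $2n/R$. When this holds, the barycentric coordinate $\ell/\ell(x)$ is at least $-R$ on $K$. A union bound over the vertices proves the claim.

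Now let $S=K_1\cup\dots\cup K_k$. With probability at least $0.98$, every $K_c$ of volume at least $\delta\operatorname{vol}S$ receives such a simplex from $P_0$, and enough points from $P$ for Lemma 2. Then $\operatorname{conv}(P\cap K_c)$ is admissible. By Lemma 2 and Markov's inequality, these hulls miss more than an $\epsilon/8$ fraction of $S$ with probability at most $8k\delta/\epsilon=0.04$. Otherwise, if the estimates in step 3 are accurate, the output is "YES". □

Under $\gamma_n$, a union of $k$ convex sets has Gaussian surface area $O(kn^{1/4})$ [17]. For fixed $k$ and $\epsilon$ it can therefore be learned from $n^{O(\sqrt n)}$ labeled points [7], and hence tested with $n^{O(\sqrt n)}$ queries [2].

## 4 Every Algorithm Is Exponential

This section proves our main result.

**Theorem 5.** *For every $k\ge2$ there are $\epsilon,c>0$ such that the following holds for all large $n$. Consider a randomized adaptive algorithm that outputs "YES" with probability at least $2/3$ on every union of two convex bodies in $\mathbb R^n$.*

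*(a) Suppose it has both oracles and outputs "NO" with probability at least $2/3$ on every set that is not $(k,\epsilon)$-convex. Then it makes at least $2^{cn}$ calls in the worst case.*

*(b) Suppose it has a membership oracle and outputs "NO" with probability at least $2/3$ whenever $\gamma_n(S\triangle U)>\epsilon$ for all unions $U$ of $k$ convex sets. Then it makes at least $2^{c\sqrt n}$ calls in the worst case.*

We construct a host graph $\Gamma$ on the sphere, and a set $S(G)$ for each spanning subgraph $G$ of $\Gamma$. We then show that a random bipartite subgraph is hard to distinguish from a random subgraph, and that the latter gives a set far from every union of $k$ convex sets.

Fix $k$, fix $\Delta\ge(600k^2)^8$ as in Lemma 3, and put $r=\Delta(\Delta-1)$. From now on, constants may depend on $k$, and $m$ and $n$ are large.

### 4.1 The Host Graph

**Proposition 6.** *Let $m$ be as in Lemma 3, and put $D=\Delta m/2$ and $\eta=(4-2\sqrt2)/D$. There are a set $X$ of size $N$ with $m/2\le N\le8^D$, unit vectors $u_a\in\mathbb R^{2D}$ for $a\in X$, and a graph $\Gamma$ on $X$, with the following properties.*

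1. *For $a\ne b$, either $|u_a-u_b|^2=\eta$, in which case we call $a$ and $b$ close, or $|u_a-u_b|^2\ge2\eta$. Each $a$ is close to exactly $r$ vertices, and every edge of $\Gamma$ joins a close pair.*
2. *For each $a$ and each integer $j\ge1$, at most $\Delta^{8j}$ vertices $b$ have $|u_a-u_b|^2\le j\eta$.*
3. *For each $a$ and all reals $\beta_b$ indexed by the vertices close to $a$, we have $\big|\sum_b\beta_b(u_b-u_a)\big|^2\ge\frac\eta2\sum_b\beta_b^2$.*
4. *$\Gamma$ has no cycle of length at most $g=\lfloor m/(2\sqrt\Delta)\rfloor$.*
5. *Every $k$-coloring of $X$ leaves at least $64kN$ edges of $\Gamma$ monochromatic.*

Let $H=(V,E)$ be the graph of Lemma 3, so that $|E|=D$. Orient its edges and fix a vertex $o$. For $a\in\mathbb Z_8^E$, let $\partial a\in\mathbb Z_8^V$ record inflow minus outflow at each vertex. Let $Y$ be the set of $a$ such that $\partial a=\mathbf 1_v-\mathbf 1_o$ for some vertex $v=v(a)$.

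We make $Y$ a graph. To take a step from $a$, traverse an edge $e$ of $H$ starting at $v(a)$, and add $+1$ or $-1$ to $a_e$ according to the direction of traversal. Thus $Y$ is $\Delta$-regular and bipartite, and walks from $a$ in $Y$ correspond bijectively to walks from $v(a)$ in $H$. A walk in $Y$ is closed exactly when the net number of traversals of each edge of $H$ is divisible by $8$.

**Lemma 7.** *For $2\le t\le m/\sqrt\Delta$, at most $(3\Delta^{7/8})^t$ closed walks of length $t$ start at any given vertex of $Y$.*

*Proof.* Consider the corresponding closed walk in $H$, and suppose it visits $s+1$ distinct vertices.

First let $s\le t/4$. Encoding a spanning tree shows that at most $(4\Delta)^s$ connected sets of $s+1$ vertices contain the starting point. The subgraph induced by such a set has spectral radius at most $2\sqrt\Delta+\Delta(s+1)/m\le3\sqrt\Delta$. So the number of these walks is at most
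$$2(4\Delta)^{t/4}(3\sqrt\Delta)^t\le\Delta^{7t/8}.$$

Now let $s>t/4$. The edges by which new vertices are first entered form a rooted tree with $s$ edges. At most $t/8$ of them are traversed eight or more times. Each of the others has net count zero, so it is traversed at some time from child to parent. Hence more than $t/8$ steps go from a vertex to its parent. Once the times of these steps are specified, each is determined by the preceding part of the walk. There are therefore at most $2^t\Delta^{7t/8}$ such walks. Adding the two counts proves the lemma. □

*Proof of Proposition 6.* Let $X$ be the side of $Y$ on which $v(a)$ lies in the same side of $H$ as $o$. The other side also has $N$ vertices. With $\omega=e^{2\pi i/8}$, put
$$u_a=D^{-1/2}(\omega^{a_e})_{e\in E}\in\mathbb C^D=\mathbb R^{2D}.$$
Since $|\omega-1|^2=2-\sqrt2$, vectors $a,b$ that differ in $w$ coordinates satisfy $|u_a-u_b|^2\ge w\eta/2$.

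Let $F\subseteq E$ be the support of $b-a$. We have $\partial(b-a)=\mathbf 1_{v(b)}-\mathbf 1_{v(a)}$, so only $v(a)$ and $v(b)$ can have degree one in $F$. Hence each component of $F$ either contains a cycle or is a path from $v(a)$ to $v(b)$. If $w=|F|$ is less than the girth of $H$, then $b-a$ is the unit flow along such a path, and $w$ is even. Thus $w=2$ for the $r$ vertices $b$ at distance two from $a$ in $Y$, and $w\ge4$ for all other $b\ne a$. This gives the geometric statements in property 1.

For $b$ close to $a$, the second edge of the path is a coordinate changed by no other vertex close to $a$. Keeping only these coordinates gives property 3.

For property 2, we count the $b$ with $|F|=w$. There are at most $2^w$ ways to list the component sizes and say whether the first component is the path. The path is rooted at $v(a)$. There are at most $w/\log_\Delta m$ other components, so their roots can be chosen in at most $\Delta^w$ ways. Each component is described by a walk from its root that traverses each of its edges twice, giving $\Delta^{2w}$ choices in all. The values of $b-a$ give $7^w$ more. So the count is at most $(14\Delta^3)^w$, and its sum over $w\le2j$ is at most $\Delta^{8j}$.

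It remains to choose $\Gamma$. Keep each close pair independently with probability $\Delta^{-15/8}$. A cycle of $\ell$ close pairs gives a closed walk of length $2\ell$ in $Y$. By Lemma 7, the expected number of kept cycles of length at most $g$ is at most
$$N\sum_{\ell\ge3}(9\Delta^{-1/8})^\ell\le N/4.$$
So with probability at least $3/4$ there are at most $N$ of them.

The close pairs form $N$ edge-disjoint cliques of size $\Delta$, namely the neighborhoods of the vertices of $Y\setminus X$. A $k$-coloring leaves at least $\Delta^2/(4k)$ monochromatic pairs in each clique. The expected number of kept monochromatic pairs is therefore at least $150kN$. By the Chernoff bound, fewer than $75kN$ are kept with probability at most $e^{-18kN}$, and there are only $k^N$ colorings.

Some outcome thus has at most $N$ short cycles, and at least $75kN$ monochromatic pairs under every coloring. Deleting one edge from each short cycle gives $\Gamma$. □

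### 4.2 The Family of Sets: A Ball with Peaks and Notches

Let $B\subseteq\mathbb R^n$ be the ball of radius $\sqrt n$ about the origin. We treat both parts of Theorem 5 at once:

- for (a), $\mu$ is the uniform probability measure on $B$, and $h=\sqrt n/2$;
- for (b), $\mu=\gamma_n$ and $h=n^{1/4}$.

In both cases the shell $\sqrt n(1-h^{-2})\le|x|\le\sqrt n$ has measure at least $1/3$.

Apply Proposition 6 with $m$ chosen so that $\lambda=h^2\eta$ lies in $[27r,54r]$. Then $g=\Theta(h^2)$ and $D\le2h^2/\lambda$. In particular $2D\le n$, so we may regard the $u_a$ as vectors in $\mathbb R^n$. Put
$$L=\lambda/4,\qquad p=h^{-1}(1-h^2/n)^{n/2}.$$
Since $N\le e^{h^2/4}$ and $p\le e^{-h^2/2}$, we have $Np\to0$.

The *height* of $x$ in the direction of a unit vector $u$ is
$$t_u(x)=h(\langle u,x\rangle-h).$$
We write $t_a$ for $t_{u_a}$.

**Lemma 8.** *There are constants $c_1,C_1>0$ such that:*

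*(i) For every $x\in B$ and a uniformly random unit vector $u$, $\ \mathbb P(t_u(x)>-L-1)\le C_1p$.*

*(ii) For every spanning subgraph $G$ of $\Gamma$ and every $a\in X$, the set of $x\in B$ satisfying*
$$\begin{aligned}L\le t_a(x)&\le L+1,\\ -L<t_b(x)&\le0&&\text{for the neighbors $b$ of $a$ in $G$},\\ t_b(x)&\le-L-1&&\text{for all other }b\ne a\end{aligned}\tag{4}$$
*has $\mu$-measure at least $2c_1p$.*

*Proof.* (i) The probability is largest when $|x|=\sqrt n$. Let $s_0=h-(L+1)/h$. By (3), the probability is at most a constant times
$$\int_{s_0}^{\sqrt n}\frac s{s_0}\Big(1-\frac{s^2}n\Big)^{(n-3)/2}ds=\frac n{(n-1)s_0}\Big(1-\frac{s_0^2}n\Big)^{(n-1)/2}.$$
This is $O(p)$, because $s_0^2=h^2+O(1)$ and $h^2\le n/4$.

(ii) It suffices to show that (4) has probability $\Omega(p)$ when $x$ is uniform on a sphere of radius $\rho$ in the shell. Put $d_b=h(u_b-u_a)$, so that $\langle d_b,u_a\rangle=-|d_b|^2/(2h)$.

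For the $r$ vertices $b$ close to $a$, we have $|d_b|^2=\lambda$ and $\langle d_b,u_a\rangle=o(1)$. By property 3, the projections of these $d_b$ to $u_a^\perp$ have Gram matrix at least $(\lambda/3)I$. Let $F$ be the span of these projections. Write $x=su_a+z+w$, with $z\in F$ and $w$ orthogonal to both $u_a$ and $F$. For every $b$,
$$t_b(x)=t_a(x)-\frac sh\cdot\frac{|d_b|^2}2+\langle d_b,z+w\rangle.\tag{5}$$

Let $\mathcal E$ be the event that

- $L\le t_a(x)\le L+1$;
- $\langle d_b,z\rangle\in[1,2]$ for the neighbors $b$ of $a$ in $G$;
- $\langle d_b,z\rangle\in[-3,-2]$ for the other vertices $b$ close to $a$.

This confines $s$ to an interval of length $1/h$. It confines $z$ to a parallelepiped, of volume at least $\lambda^{-r/2}$ by Hadamard's inequality, on which $|z|^2\le27r/\lambda\le1$. Throughout this region $(s^2+|z|^2)/\rho^2=(h^2+O(1))/n$. By (3) with $j=r+1$, we get $\mathbb P(\mathcal E)=\Omega(p)$.

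On $\mathcal E$ we have $1\le s/h\le1+o(1)$. For close $b$, equation (5) then gives
$$t_b(x)-\langle d_b,z\rangle\in[-L-\tfrac12,\,-L+1].$$
So all close $b$ satisfy (4).

Any other $b\ne a$ has $|d_b|^2\ge2\lambda=8L$. If $\langle d_b,w\rangle\le|d_b|^2/8$, then (5) gives
$$t_b(x)\le L+1-\tfrac38|d_b|^2+|d_b|\le-L-1.$$
Given $s$ and $z$, the vector $w$ is uniform on a sphere of radius at most $\sqrt n$, in dimension at least $n/2$. By (2), the condition on $\langle d_b,w\rangle$ fails with probability at most $e^{-|d_b|^2/256}$. By property 2, the sum of these probabilities is at most
$$\sum_{j\ge2}\Delta^{8j}e^{-(j-1)\lambda/256}\le\tfrac12.$$
Thus (4) holds with probability at least $\mathbb P(\mathcal E)/2$. □

One copy of the configuration affects very little of the ball, so we take many. Let
$$\delta_1=\min\Big\{\frac1{2C_1},\frac{c_1}{4rC_1^2}\Big\},\qquad M=\Big\lfloor\frac{\delta_1}{Np}\Big\rfloor,\qquad I=\{1,\dots,M\}\times X.$$
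Then $\delta_1/2\le|I|p\le\delta_1$. Choose independent uniform rotations $O_1,\dots,O_M$ of $\mathbb R^n$. For $i=(\ell,a)\in I$, let $t_i$ be the height in the direction $O_\ell u_a$. We call the elements of $I$ *peaks*.

Let $Z_i$ be the set of $x\in B$ such that $t_i(x)>-L-1$ and also $t_j(x)>-L-1$ for some peak $j$ in another copy. By independence and Lemma 8(i),
$$\mathbb E\,\mu(Z_i)\le|I|(C_1p)^2\le\frac{c_1p}{4r}.$$
Call $i$ *crowded* if $\mu(Z_i)>c_1p$. By Markov's inequality, we can fix the rotations so that at most $|I|/(4r)$ peaks are crowded. This choice does not depend on $G$.

Given a spanning subgraph $G$ of $\Gamma$, call two peaks *adjacent* if they are in the same copy and their vertices are adjacent in $G$. Define $S(G)$ to be the set of $x\in B$ such that, for all distinct $i,j\in I$,
$$\begin{aligned}t_i(x)+t_j(x)&\le0&&\text{if $i,j$ are not adjacent},\\ \min\{t_i(x),t_j(x)\}&\le0&&\text{if $i,j$ are adjacent}.\end{aligned}$$
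This set is compact. Either constraint prevents two heights from being positive at once. The first does so with a halfspace, and the second with a notch.

**Lemma 9.** *(i) If $G$ has a proper coloring with $q$ colors, then $S(G)$ is a union of $q$ convex bodies.*

*(ii) For each $x$ there is a vertex of $X$, not depending on $G$, whose incident edges in $G$ determine whether $x\in S(G)$.*

*(iii) $\operatorname{vol}S(G)\ge\frac12\operatorname{vol}B$.*

*Proof.* (i) Color every copy in the same way. For a color $c$, let $K_c$ be the set of $x\in B$ that satisfy all the halfspace constraints and have $t_i(x)\le0$ for each peak $i$ of a color other than $c$. This is a convex body. It lies in $S(G)$, because two adjacent peaks cannot both have color $c$.

Conversely, a point of $S(G)$ has at most one positive height. It lies in $K_c$ for the color $c$ of that peak, or in every $K_c$ if no height is positive.

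(ii) If $x\notin B$ or two heights are positive, then $x\notin S(G)$. If $x\in B$ and no height is positive, then $x\in S(G)$. If only $t_i(x)$ is positive, then only constraints involving $i$ can fail.

(iii) By Lemma 8(i) and rotation invariance, the points with a positive height make up at most a fraction $|I|C_1p\le1/2$ of $B$. □

### 4.3 Odd Cycles Cannot Be Detected

We define two distributions on subgraphs of $\Gamma$. In both, each edge is *open* independently with probability $1/2$, each open edge carries a bit, and $G$ consists of the open edges with bit $1$.

- In $\mathcal D_{\rm yes}$, choose $\chi:X\to\mathbb Z_2$ uniformly, and give each open edge $ab$ the bit $\chi(a)+\chi(b)$. Then $G$ is bipartite.
- In $\mathcal D_{\rm no}$, the bits are independent and uniform.

An *edge query* names an edge of $\Gamma$. It reveals whether the edge is open and, if so, its bit.

**Lemma 10.** *For any algorithm making at most $Q$ edge queries, the probabilities of "YES" under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ differ by at most $2Q^32^{-\lfloor g/4\rfloor}$.*

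*Proof.* We may assume the algorithm is deterministic. On a forest, the bits $\chi(a)+\chi(b)$ are independent and uniform. So a transcript whose open edges form a forest is equally likely under both distributions. It suffices to bound the probability, under $\mathcal D_{\rm no}$, that the algorithm queries every edge of some open cycle.

Suppose this happens, and let $\ell=\lfloor g/4\rfloor$. Once the first edge of the cycle has been queried, its unqueried edges form arcs whose endpoints are incident to queried edges. The longest arc initially has length at least $g>2\ell$, and eventually no arc remains. A query to an arc of length $s$ leaves an arc of length at least $(s-1)/2$. So the first time the longest arc has length at most $2\ell$, its length is at least $\ell$.

At that time there is a path of between $\ell$ and $2\ell$ edges, all open and unqueried, that joins two endpoints of queried edges. We bound the probability of this at a fixed time, conditioned on the transcript so far. There are at most $2Q^2$ pairs of endpoints. By property 4, each pair is joined by at most one path of length at most $2\ell$. A given path of at least $\ell$ unqueried edges is open with probability at most $2^{-\ell}$. Summing over pairs and over the $Q$ times proves the lemma. □

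### 4.4 The Sets from Random Subgraphs Are Far from $k$ Pieces

Put $\epsilon=c_1\delta_1/(32r)$, a constant depending only on $k$.

**Lemma 11.** *With probability $1-o(1)$ over $G\sim\mathcal D_{\rm no}$, every union $U$ of $k$ convex sets satisfies $\mu(S(G)\triangle U)\ge2\epsilon$.*

*Proof.* Each edge of $\Gamma$ is in $G$ independently with probability $1/4$. By property 5 and the Chernoff bound, a fixed $k$-coloring leaves fewer than $8kN$ edges of $G$ monochromatic with probability at most $e^{-2kN}$. So with probability $1-o(1)$ this happens for no coloring. Fix such a $G$. Then every $k$-coloring of $I$ has at least $|I|$ monochromatic adjacent pairs.

The *top* $T_i$ of a peak $i$ is the set of $x\in B$ with

- $L\le t_i(x)\le L+1$;
- $-L<t_j(x)\le0$ for all $j$ adjacent to $i$;
- $t_j(x)\le-L-1$ for all other $j\in I\setminus\{i\}$.

Tops are convex and contained in $S(G)$. They are disjoint, because $t_i$ is the only positive height on $T_i$. Put $\alpha=c_1p$. If $i$ is not crowded, Lemma 8(ii) gives $\mu(T_i)\ge2\alpha-\mu(Z_i)\ge\alpha$.

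If $i$ and $j$ are adjacent, then on $\frac12(T_i+T_j)$ the positive heights are exactly $t_i$ and $t_j$. These midpoint sets are therefore disjoint from $S(G)$ and from one another.

Let $U=K_1\cup\dots\cup K_k$. Call a peak $i$ *missed* if $\mu(T_i\setminus U)>\alpha/2$. If at least $|I|/(4r)$ peaks are missed, then
$$\mu(S(G)\setminus U)\ge\frac{|I|\alpha}{8r}\ge2\epsilon.$$

Suppose fewer are missed. Give each peak $i$ that is neither crowded nor missed a color $c$ with $\mu(T_i\cap K_c)\ge\alpha/(2k)$. Color the remaining peaks arbitrarily. There are at most $|I|/(2r)$ of them, so they belong to at most $|I|/2$ adjacent pairs. Hence at least $|I|/2$ monochromatic adjacent pairs involve no crowded or missed peak.

For such a pair $i,j$, of color $c$, the set
$$\tfrac12\big((T_i\cap K_c)+(T_j\cap K_c)\big)$$
lies in $K_c\setminus S(G)$. By (1), its measure is at least $\alpha/(2k)$. These sets are disjoint, so
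$$\mu(U\setminus S(G))\ge\frac{|I|\alpha}{4k}\ge2\epsilon.\qquad\square$$

*Proof of Theorem 5.* Under $\mathcal D_{\rm yes}$, the set $S(G)$ is a union of two convex bodies by Lemma 9(i). Under $\mathcal D_{\rm no}$, Lemma 11 shows that it must be rejected, with probability $1-o(1)$. For (a) we use here that $S(G)\subseteq B$, so that
$$\operatorname{vol}(S(G)\triangle U)\ge2\epsilon\operatorname{vol}B>\epsilon\operatorname{vol}S(G).$$
The algorithm's probabilities of "YES" under the two distributions therefore differ by at least $1/3-o(1)$.

Suppose the algorithm makes at most $Q$ calls. By Lemma 9(ii), a membership call can be simulated with $r$ edge queries. A call to the random oracle can be simulated by drawing uniform points of $B$ until one lies in $S(G)$. By Lemma 9(iii), this takes at most two membership calls in expectation.

Stop the simulation after $200rQ$ edge queries. By Markov's inequality, this changes each probability by at most $1/100$. Lemma 10 now gives
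$$2(200rQ)^3\,2^{-\lfloor g/4\rfloor}\ge\tfrac14.$$
Thus $Q=2^{\Omega(g)}=2^{\Omega(h^2)}$. This is $2^{\Omega(n)}$ in (a) and $2^{\Omega(\sqrt n)}$ in (b). □

## 5 Three Pieces Have No Short Refutations

Rademacher and Vempala also asked about short proofs. Three points suffice to prove that a set is not convex. In contrast, a proof that a set is not a union of three convex bodies can require exponentially many points, even when the set is far from any such union.

**Corollary 12.** *For every $k\ge3$ there are $\epsilon,c>0$ such that, for all large $n$, some compact $S\subseteq\mathbb R^n$ has both of the following properties. It is not $(k,\epsilon)$-convex, and for every set $P$ of at most $2^{cn}$ points there is a union $U$ of three convex bodies with $U\cap P=S\cap P$.*

*Proof.* Take $S=S(G)$ with $G$ as in Lemma 11, in setting (a). Lemma 9(ii) assigns a vertex to each point of $P$. Let $G'$ consist of the edges of $G$ incident to these vertices. Then $S(G')$ agrees with $S$ on $P$, and $G'$ has at most $r|P|$ edges.

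A graph with minimum degree at least three and girth greater than $g$ has at least $2^{\lfloor g/2\rfloor}$ edges. For small $c$ this exceeds $r|P|$, so every subgraph of $G'$ has a vertex of degree at most two. Hence $G'$ is 3-colorable, and by Lemma 9(i) we may take $U=S(G')$. □

Two questions remain. For fixed $k\ge2$ and small fixed $\epsilon$, is the oracle complexity $2^{\Theta(n)}$, or larger? And can $\epsilon$ in Theorem 5 be chosen independently of $k$? If it cannot, there may be an efficient test that accepts two pieces and rejects sets that are $\epsilon$-far from $k(\epsilon)$ pieces.

## References

1. Rademacher, L., Vempala, S.: Testing geometric convexity. In: FSTTCS 2004, LNCS 3328, 469–480
2. Goldreich, O., Goldwasser, S., Ron, D.: Property testing and its connection to learning and approximation. J. ACM **45** (1998) 653–750
3. Blais, E., Bommireddi, A.: On testing and robust characterizations of convexity. In: APPROX/RANDOM 2020
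4. Chen, X., Freilich, A., Servedio, R.A., Sun, T.: Sample-based high-dimensional convexity testing. In: APPROX/RANDOM 2017. arXiv:1706.09362
5. Chen, X., De, A., Nadimpalli, S., Servedio, R.A., Waingarten, E.: Lower bounds for convexity testing. In: SODA 2025. arXiv:2410.17958
6. Goyal, N., Rademacher, L.: Learning convex bodies is hard. In: COLT 2009. arXiv:0904.1227
7. Klivans, A., O'Donnell, R., Servedio, R.A.: Learning geometric concepts via Gaussian surface area. In: FOCS 2008
8. McKinney, R.L.: On unions of two convex sets. Canad. J. Math. **18** (1966) 883–886
9. Matoušek, J., Valtr, P.: On visibility and covering by convex sets. Israel J. Math. **113** (1999) 341–379
10. Arzhantseva, G., Guentner, E., Špakula, J.: Coarse non-amenability and coarse embeddings. Geom. Funct. Anal. **22** (2012) 22–36
11. Khukhro, A.: Embeddable box spaces of free groups. Math. Ann. **360** (2014) 53–66
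12. Erdős, P.: Graph theory and probability. Canad. J. Math. **11** (1959) 34–38
13. Nazarov, F.: On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807 (2003) 169–187
14. Goldreich, O., Ron, D.: Property testing in bounded degree graphs. Algorithmica **32** (2002) 302–343
15. Angel, O., Benjamini, I., Ofek, E., Wieder, U.: Routing complexity of faulty networks. Random Structures Algorithms **32** (2008) 71–87
16. Lubotzky, A., Phillips, R., Sarnak, P.: Ramanujan graphs. Combinatorica **8** (1988) 261–277
17. Ball, K.: The reverse isoperimetric problem for Gaussian measure. Discrete Comput. Geom. **10** (1993) 411–420
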